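# Approximation algorithms for quantified integer programming with resource augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programs with a fixed number of variables can be decided in polynomial time under the quantifier prefixes $\exists$ [Lenstra '83] and $\forall\exists$ [Kannan '90]. Kannan asked whether this extends to $\exists\forall\exists$. Nguyen and Pak showed that this case is NP-complete with six variables, and that longer prefixes reach every level of the polynomial hierarchy.

We ask whether this hardness survives the additive resource augmentation of Brinkop, Chen, Chen, Jansen and Zhang, under which a constraint may be violated by $\varepsilon$ times its largest coefficient. It does not. For every quantifier prefix, a program with $n$ variables and arbitrarily many constraints can be solved in this sense in time $(1/\varepsilon)^{2^{O(n)}}\cdot\mathrm{poly}(|I|)$, with first-stage cost no worse than the exact optimum. The doubly exponential dependence on $n$ is necessary under the Exponential Time Hypothesis. We also give schemes for programs with few constraints and few universal variables, and for short Presburger sentences. In both cases, dropping either restriction makes the problem NP-hard for a constant $\varepsilon$.

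## 1 Introduction

Many planning problems interleave integer decisions with data that an adversary reveals over time. Such a problem can be written as a *quantified integer program* (QIP):

$$\exists \mathbf x^0\ \forall y_1\ \exists \mathbf x^1\ \cdots\ \forall y_k\ \exists \mathbf x^k:\quad H\mathbf x\le \mathbf b. \tag{1}$$

Here $\mathbf x=(\mathbf x^0,y_1,\mathbf x^1,\dots,y_k,\mathbf x^k)$ has $n$ coordinates, $H\in\mathbb Q^{m\times n}$ and $\mathbf b\in\mathbb Q^m$. The $j$-th variable ranges over the integers of an interval $[\ell_j,u_j]$, whose integer endpoints are given in binary. Blocks $\mathbf x^a$ may be empty, so every prefix has this form. Given an integer vector $\mathbf w$, let $\mathsf{OPT}$ be the least value of $\mathbf w\mathbf x^0$ for which the rest of the sentence is true, or $\infty$ if (1) is false.

For fixed $n$, Lenstra [15] solved the prefix $\exists$ in polynomial time, and Kannan [12] solved the prefix $\forall\exists$ (see also [7]). Kannan [13] then asked about three quantifier blocks. Nguyen and Pak [16, Theorems 4.1 and 5.1] proved that the prefix $\exists\forall\exists$ is NP-complete for $n=6$ and $k=2$, and that every further block adds a level of the polynomial hierarchy. If disjunctions are allowed, the same happens with a fixed number of inequalities [17].

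For programs without universal variables, Brinkop et al. [2] recently traded accuracy for time. In time $2^{(m/\varepsilon)^{O(m)}}\cdot\mathrm{poly}(|I|)$ they find a solution of cost at most $\mathsf{OPT}$ that violates the constraints by at most $\varepsilon\|H\|_\infty$. Thus a small violation removes the NP-hardness caused by large coefficients. Our question is: *does it also remove the hardness caused by alternation?*

### 1.1 Our contribution

Let $0<\varepsilon\le 1/2$, and let $\Delta_i$ be the largest absolute value in row $i$ of $H$. The *$\varepsilon$-relaxation* of (1) replaces each $b_i$ by $b_i+\varepsilon\Delta_i$ and keeps all variable ranges. An algorithm *$\varepsilon$-solves* (1) if it does one of the following:

- it correctly reports that (1) is false;
- it returns $\tilde{\mathbf x}^0$ with $\mathbf w\tilde{\mathbf x}^0\le\mathsf{OPT}$, for which the rest of the $\varepsilon$-relaxation is true.

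**Theorem 1.** *QIP (1) can be $\varepsilon$-solved in time $(n/\varepsilon)^{2^{O(k)}n^3}\cdot\mathrm{poly}(|I|)$.*

The degree of $\mathrm{poly}(|I|)$ is an absolute constant, and $m$ is unrestricted. So under resource augmentation Kannan's question has a positive answer for interval ranges, with any number of alternations. For integer data, $\varepsilon<1/\|H\|_\infty$ gives the exact problem. By [16], the polynomial dependence on $1/\varepsilon$ therefore cannot be made polylogarithmic unless P = NP.

The next result allows arbitrarily many existential variables. For $k=0$ it is Theorem 1 of [2].

**Theorem 2.** *QIP (1) can be $\varepsilon$-solved in time $2^{2^{O(k)}((k+1)m/\varepsilon)^{O(m)}}\cdot\mathrm{poly}(|I|)$.*

When both $m$ and $n$ are small, we can also allow disjunctions, as in the short Presburger sentences of [17].

**Theorem 3.** *Replace $H\mathbf x\le\mathbf b$ in (1) by any formula built from its $m$ inequalities with $\wedge$ and $\vee$. For a computable function $f$, one can in time $(1/\varepsilon)^{f(m,n)}\cdot\mathrm{poly}(|I|)$ correctly report either that the sentence is false or that its $\varepsilon$-relaxation is true.*

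Each of these theorems has a limit that persists at constant accuracy.

**Theorem 4.** *Let $\varepsilon=1/100$. Consider the task of distinguishing true sentences from sentences whose $\varepsilon$-relaxation is false, for three quantifier blocks $\exists\forall\exists$.*

*(a) Under the Exponential Time Hypothesis (ETH), it cannot be done for QIPs in time $2^{o(2^n)}\cdot\mathrm{poly}(|I|)$, even with two existential variables.*

*(b) It is NP-hard for QIPs with five equations, if $k$ is unbounded.*

*(c) It is NP-hard for $\wedge,\vee$-formulas in three variables, if $m$ is unbounded.*

### 1.2 Technical overview

Two standard approaches fail. Rounding $H$ does not work, because the variables have exponential range. Nor do near-feasible points lie close to fractional solutions. For example, the system $x_1-(1-1/M)x_2=1/2$, $\mathbf x\ge\mathbf 0$, has the solution $(1/2,0)$, but every integer point with violation at most $1/4$ has $x_2\ge M/4$.

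We view (1) as a game and record only how the existential player answers *endpoint* moves of the adversary. These records, which we call trees, form a polytope. They do not determine the winner of the integer game. However, our main lemma shows that any short, nearly integral step in this polytope can be imitated by a complete integer strategy at a small loss. Its proof applies Dirichlet's theorem once per existential move, at increasing scales.

It follows that at every position each player has only $\mathrm{poly}(1/\varepsilon)$ moves worth considering when $n$ is fixed. We compute these moves and search the resulting game tree.

#### 1.2.1 Comparison to some relevant prior works

For *continuous* quantified programs, it is known that endpoint moves suffice [19]. The new point here is to use such plays to control the integer game.

The proof of Theorem 2 combines our algorithm with the column grouping and rounding of Brinkop et al. [2]. The proof of Theorem 3 follows the test-point method of Cooper [4] and of Ferrante and Rackoff [8], with approximate phases in place of exact residues. Cooper's method itself is only pseudo-polynomial for short sentences.

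The reductions for Theorem 4 borrow an idea of Nguyen and Pak [16]: the adversary selects one condition of a simultaneous Diophantine approximation problem [14]. Their selection uses the fine structure of Fibonacci points. Ours uses corners of a box, and so tolerates violations.

### 1.3 Related work

Dadush [5] studied existential integer programs whose feasible region may be enlarged about its centroid, and Dadush, Eisenbrand and Rothvoss [6] related this to exact integer programming. Chistikov and Haase [3] studied the exact complexity of QIPs in variable dimension. Schöning [18] proved hardness for long formulas in fixed dimension. Gao, Avigad and Clarke [10] introduced perturbed decision problems for quantified sentences over the reals. We know of no earlier polynomial-time scheme for integer programs with three or more quantifier blocks and binary-encoded data.

### 1.4 Preliminaries

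**Notations.** We write $\langle\mathbf v\rangle$ for the $\ell_\infty$-distance from $\mathbf v$ to the nearest integer vector, and $B$ for the box $\prod_j[\ell_j,u_j]$. We read $2^{O(k)}$ as $2^{O(k+1)}$. Without loss of generality, $1/\varepsilon$ is an integer, $H$ has no zero row, and every universal variable has $\ell_j<u_j$. Polytopes may be given as projections of rational linear systems.

We use two classical facts.

- A mixed integer program (MIP) with $d$ integer variables can be solved in time $d^{O(d)}$ times a polynomial in its size [15, 11, 9].
- (Dirichlet) For $\mathbf v\in\mathbb R^d$ and an integer $Q\ge1$, there is an integer $q\in[1,Q^d]$ with $\langle q\mathbf v\rangle\le1/Q$.

## 2 Approximation algorithms for QIPs with a constant number of variables – Proof of Theorem 1

The game has $L=2k+1$ moves. In odd moves the player $\exists$ chooses a block $\mathbf x^a$, and in even moves $\forall$ chooses a variable $y_a$. A *position of level $j$* is a legal integer choice of the first $j$ moves.

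For a polytope $P\subseteq B$, let $P_\theta$ be the set of points of $B$ within $\ell_\infty$-distance $\theta$ of $P$. A position is *$\theta$-good* if $\exists$ can force the play from it to end in $P_\theta$. We prove the following geometric statement.

**Proposition 5.** *Given a polytope $P\subseteq B$, one can in time $(1/\varepsilon)^{2^{O(k)}n^3}\cdot\mathrm{poly}(|I|)$ either correctly report that $\exists$ cannot force $P$, or return an $\varepsilon$-good first move that is the first block of some point of $P$.*

Throughout the section, set

$$N=n2^k,\qquad Q=2L^2/\varepsilon,\qquad \eta=1/Q,\qquad \lambda_j=Q^{-N(L-j)}\quad(0\le j\le L).$$

Note that $L\eta<1/2$.

### Step 1: Describe the play against endpoints by a polytope.

A *scenario* of level $j$ assigns an endpoint of its range to every universal variable played after move $j$. A *tree* of level $j$ is a family $\sigma=(\sigma^s)_s$ of points of $\mathbb R^n$, one for each scenario $s$, with two properties:

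- In $\sigma^s$, the universal variables played after move $j$ take the values given by $s$.
- For every $i\ge j$, if $s$ and $s'$ agree on the universal moves among $j+1,\dots,i$, then $\sigma^s$ and $\sigma^{s'}$ agree on the first $i$ moves.

In particular, all points of $\sigma$ share their first $j$ moves. We call this common part the *root*; it need not be integral. A tree is a vector with at most $N$ coordinates. The trees of level $j$ whose points all lie in $P_\theta$ form a polytope $\Sigma_j(\theta)$, with a description of size $2^k\mathrm{poly}(|I|,\mathrm{size}(\theta))$.

We use three observations.

**(T1)** If move $j+1$ is existential, then $\Sigma_j(\theta)=\Sigma_{j+1}(\theta)$. Passing to level $j+1$ only lengthens the root.

**(T2)** Let move $j+1$ be universal with range $[\ell,u]$. A tree $\sigma\in\Sigma_j(\theta)$ with root $\mathbf r$ splits into trees $\sigma^-,\sigma^+\in\Sigma_{j+1}(\theta)$ with roots $(\mathbf r,\ell)$ and $(\mathbf r,u)$. For $y\in[\ell,u]$, put $\tau(y)=(y-\ell)/(u-\ell)$. Then

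$$\sigma[y]:=(1-\tau(y))\,\sigma^-+\tau(y)\,\sigma^+$$

belongs to $\Sigma_{j+1}(\theta)$ and has root $(\mathbf r,y)$.

**(T3)** Every $\theta$-good position of level $j$ is the root of an integer tree in $\Sigma_j(\theta)$. To obtain it, play a winning strategy against each scenario.

### Step 2: Move winning strategies along the polytope.

**Lemma 6.** *Let $\sigma,\hat\sigma\in\Sigma_j(\theta)$, and suppose that the root of $\sigma$ is a $\theta$-good position $\mathbf p$. Let $\mathbf d=\lambda(\hat\sigma-\sigma)$ with $0\le\lambda\le\lambda_j$. Suppose that $\langle\mathbf d\rangle\le\zeta$, where $\zeta+(L-j)\eta<1/2$. Then the integer vector $\mathbf p'$ nearest to the root of $\sigma+\mathbf d$ is a $(\theta+\zeta+(L-j)\eta)$-good position.*

*Proof.* By convexity, $\sigma+\mathbf d\in\Sigma_j(\theta)$. Its root satisfies the variable bounds and is within $\zeta$ of $\mathbf p'$. The bounds are integers, so $\mathbf p'$ is a legal position.

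We use downward induction on $j$. For $j=L$, the root of $\sigma+\mathbf d$ lies in $P_\theta$, so $\mathbf p'\in P_{\theta+\zeta}$. Now let $j<L$.

**Case 1: move $j+1$ is existential.** Choose a move $\mathbf t$ such that $(\mathbf p,\mathbf t)$ is $\theta$-good. By (T3), there is a tree $\rho\in\Sigma_{j+1}(\theta)$ with this root. Dirichlet's theorem, applied to $\lambda_j(\sigma-\rho)$, gives $\mu\in[\lambda_j,\lambda_{j+1}]$ with $\langle\mu(\sigma-\rho)\rangle\le\eta$. Since $\lambda\le\mu$, the tree

$$\hat\rho=\sigma+\frac{\lambda}{\mu}(\hat\sigma-\sigma)$$

lies in $\Sigma_{j+1}(\theta)$ by (T1). Moreover,

$$\mu(\hat\rho-\rho)=\mu(\sigma-\rho)+\mathbf d$$

is within $\zeta+\eta$ of an integer vector.

Apply the induction hypothesis to $\rho$, $\hat\rho$ and $\mu$. It shows that the rounded root of $\rho+\mu(\sigma-\rho)+\mathbf d$ is $(\theta+\zeta+(L-j)\eta)$-good. Both $\sigma$ and $\rho$ begin with $\mathbf p$, so this rounded root begins with $\mathbf p'$. Hence $\exists$ can move to it from $\mathbf p'$.

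**Case 2: move $j+1$ is universal.** Let $y$ be any legal move and put $\tau=\tau(y)$. By symmetry, assume $\tau\le1/2$. The root $(\mathbf p,y)$ of $\rho=\sigma[y]$ is $\theta$-good. The tree

$$\hat\rho=(\tfrac12-\tau)\,\sigma^-+\tau\,\sigma^++\tfrac12\,\hat\sigma^-$$

lies in $\Sigma_{j+1}(\theta)$. The vector $2\lambda(\hat\rho-\rho)=\lambda(\hat\sigma^--\sigma^-)$ is a subvector of $\mathbf d$, and $2\lambda\le\lambda_{j+1}$. The root of $\rho+2\lambda(\hat\rho-\rho)$ consists of the root of $\sigma+\mathbf d$ followed by $y$.

By induction, $(\mathbf p',y)$ is $(\theta+\zeta+(L-j-1)\eta)$-good. As $y$ was arbitrary, so is $\mathbf p'$. ∎

### Step 3: Find few moves for each player.

We start with the universal player.

**Lemma 7.** *Let move $j+1$ be universal, and let the root of $\sigma\in\Sigma_j(\theta)$ be a position $\mathbf p$. By solving at most $2Q^N/\lambda_{j+1}$ integer programs in at most $N+1$ variables, one can find a set $Y$ of at most that many legal moves with the following property. For every $\theta'\ge\theta$, if $(\mathbf p,t)$ is $\theta'$-good for all $t\in Y$, then $\mathbf p$ is $(\theta'+L\eta)$-good.*

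*Proof.* Let $\mathbf g=\sigma^+-\sigma^-\in\mathbb R^{N'}$, where $N'\le N$. Cut $[0,1]$ into closed intervals of length $\lambda_{j+1}/2$. Each of them lies in $[0,1/2]$ or in $[1/2,1]$. Cut $[0,1]^{N'}$ into closed cubes of side $\eta$.

For an interval $J$ and a cube $C$, consider the class of integers $y$ with

$$\tau(y)\in J,\qquad \tau(y)\,\mathbf g\in C+\mathbb Z^{N'}.$$

If the class is nonempty, put its smallest member into $Y$ when $J\subseteq[0,1/2]$, and its largest member otherwise. This takes one integer program per class.

Let $y$ be a legal move, and let $t\in Y$ represent a class containing $y$. By symmetry, assume $\tau(t)\le\tau(y)\le1/2$. The trees $\rho=\sigma[t]$ and $\hat\rho=\rho+\mathbf g/2$ lie on the segment from $\sigma^-$ to $\sigma^+$, and hence in $\Sigma_{j+1}(\theta')$. For $\lambda=2(\tau(y)-\tau(t))\le\lambda_{j+1}$ we have

$$\rho+\lambda(\hat\rho-\rho)=\sigma[y],\qquad \langle\lambda(\hat\rho-\rho)\rangle=\langle\tau(y)\mathbf g-\tau(t)\mathbf g\rangle\le\eta.$$

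By Lemma 6, $(\mathbf p,y)$ is $(\theta'+L\eta)$-good. ∎

For the existential player we use a statement about lattice points that involves no violation. This is what keeps the objective exact.

**Lemma 8.** *Let $K$ be a polytope in at most $N$ coordinates, let $Z$ be its set of integer points, and let $0<\lambda\le1$ be rational. In time $(2N/\lambda)^{O(N^2)}$ times a polynomial in the input size, one can find $T\subseteq Z$ that meets $\mathbf z+\lambda(K-\mathbf z)$ for every $\mathbf z\in Z$.*

*Proof.* We may assume $Z\ne\emptyset$. We describe a recursive procedure that takes an affine subspace $A$ spanned by points of $Z$ and serves all $\mathbf z\in Z\cap A$. It is first called with $A=\operatorname{aff}Z$. Affine hulls of this kind are found with polynomially many MIPs, by repeatedly searching for a point that violates an equation of the current hull.

Let $d=\dim A$. If $d=0$, output the single point of $A$. Otherwise take affinely independent $\mathbf z_0,\dots,\mathbf z_d\in Z\cap A$, and write the points of $A$ as $\mathbf z_0+\sum_i\beta_i(\mathbf z_i-\mathbf z_0)$. While some point of $Z\cap A$ has $|\beta_i|>2$, let it replace $\mathbf z_i$, as in [15, 1]. Each replacement at least doubles the volume of an integer simplex in $K$, so there are polynomially many replacements.

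From now on we use the coordinates $\beta$ and their $\ell_\infty$-norm. In these coordinates, $Z\cap A\subseteq[-2,2]^d$ and $[0,1/d]^d\subseteq K$. Cut $[-2,2]^d$ into $\lceil4/\gamma\rceil^d$ equal closed cubes, where $\gamma=\lambda/(3d^2)$. For every cube $C$ that meets $Z$, output one point of $Z\cap C$. If $\operatorname{aff}(Z\cap C)\ne A$, also recurse on $\operatorname{aff}(Z\cap C)$.

To prove correctness, let $\mathbf z\in Z\cap C$. If the procedure recurses on $C$, then $\mathbf z$ is served by induction on $d$.

Otherwise, differences of points of $Z\cap C$ give $d$ independent integer vectors parallel to $A$, each of norm at most $\gamma$. So every point of $A$ is within $d\gamma/2$ of an integer point of $A$. The set $\mathbf z+\lambda(K-\mathbf z)\subseteq K$ contains a cube of side $\lambda/d=3d\gamma$. Take an integer point within $d\gamma/2$ of its centre. This point belongs to $Z$, so some output point is within $\gamma$ of it. Since $d\gamma/2+\gamma\le3d\gamma/2$, that output point lies in the cube.

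The recursion has depth at most $N$ and branching $(2N/\lambda)^{O(N)}$. All subspaces and coordinate systems are defined by points of $Z$, so their encoding lengths stay polynomial. ∎

### Step 4: Search the reduced game.

Put $\theta_j=jL\eta$. We *accept* or reject a position $\mathbf p$ of level $j$ by the following recursion.

- If $j=L$, accept when $\mathbf p\in P_{\theta_L}$.
- Otherwise let $K$ be the polytope of trees in $\Sigma_j(\theta_j)$ with root $\mathbf p$. Reject if $K$ is empty.
- If move $j+1$ is existential, apply Lemma 8 to $K$ with $\lambda=\lambda_{j+1}$. Accept when the level-$(j+1)$ root of some tree in $T$ is accepted.
- If move $j+1$ is universal, apply Lemma 7 to some $\sigma\in K$ found by linear programming. Accept when $(\mathbf p,t)$ is accepted for all $t\in Y$.

**Claim 9.** *Every $\theta_j$-good position of level $j$ is accepted. Every accepted position of level $j$ is $(\theta_L+(L-j)L\eta)$-good.*

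*Proof.* Both statements hold for $j=L$, and we use downward induction.

Let $\mathbf p$ be $\theta_j$-good. Then $K\neq\emptyset$ by (T3). If the next move is universal, all successors of $\mathbf p$ are $\theta_j$-good and hence accepted.

If the next move is existential, then (T1) and (T3) give an integer tree $\rho\in K$ whose level-$(j+1)$ root is $\theta_j$-good. By Lemma 8, $T$ contains an integer tree $\rho+\lambda_{j+1}(\hat\rho-\rho)$ with $\hat\rho\in K$. By Lemma 6 with $\zeta=0$, its root is $\theta_{j+1}$-good, and hence accepted.

The second statement is immediate at an existential move. At a universal move it follows from Lemma 7. ∎

Run the recursion from the empty position. If it rejects, then $\exists$ cannot force $P=P_{\theta_0}$. Otherwise it finds an accepted first move, which is $\varepsilon$-good because $2L^2\eta=\varepsilon$. This move comes from a tree in $\Sigma_0(0)$, so it is the first block of a point of $P$.

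**Running time.** Since $1/\lambda_j\le Q^{NL}$, each position has $Q^{O(N^3L)}$ successors, and they are found in time $Q^{O(N^3L)}\mathrm{poly}(|I|)$. The total is

$$Q^{O(N^3L^2)}\,\mathrm{poly}(|I|)=(1/\varepsilon)^{2^{O(k)}n^3}\,\mathrm{poly}(|I|).$$

This proves Proposition 5.

**Proof of Theorem 1.** For an integer $W$, apply Proposition 5 with accuracy $\varepsilon/n$ to

$$P(W)=\{\mathbf x\in B:\ H\mathbf x\le\mathbf b,\ \mathbf w\mathbf x^0\le W\}.$$

A rejection proves $\mathsf{OPT}>W$. A returned move has cost at most $W$. It also wins the $\varepsilon$-relaxation, since a distance of $\varepsilon/n$ changes row $i$ by at most $\varepsilon\Delta_i$.

If the largest value of $\mathbf w\mathbf x^0$ on $B$ is rejected, report that (1) is false. Otherwise, bisection finds an accepted $W$ such that $W-1$ is rejected. The move returned for $W$ has cost at most $W\le\mathsf{OPT}$. ∎

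**Remark.** The later moves of $\exists$ can be computed within the same time bound. At a $\theta$-good position, apply Proposition 5 to the corresponding slice of $P_\theta$. The errors of the $k+1$ calls add up, so it suffices to divide the accuracy by $k+1$.

## 3 Approximation algorithms for QIPs with a constant number of constraints – Proof of Theorem 2

Scale the rows so that every $\Delta_i=1$, and put

$$\delta=\frac{\varepsilon}{(k+1)(2m+6)},\qquad G=(2/\delta)^m,\qquad \varepsilon'=\delta/G.$$

### Step 1: Replace each existential block by few integer variables.

Following [2], cut $[-1,1]^m$ into $G$ cubes of side $\delta$. Group the variables of each block $\mathbf x^a$ by the cube that contains their column. For $j$ in a group $J$, write the column as $\mathbf v_J+\tilde{\mathbf h}_j$, where $\|\mathbf v_J\|_\infty\le1$ and $\|\tilde{\mathbf h}_j\|_\infty\le\delta$. Define

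$$S(\mathbf x^a)=\Big(\sum_{j\in J}x_j\Big)_J,\qquad R(\mathbf x^a)=\frac1\delta\sum_j\tilde{\mathbf h}_jx_j.$$

The block contributes $V^aS(\mathbf x^a)+\delta R(\mathbf x^a)$ to $H\mathbf x$, where $V^a$ has the columns $\mathbf v_J$.

In the new game, $\exists$ plays an integer vector $(\mathbf s^a,\mathbf r^a)$ in place of $\mathbf x^a$. The range of $s^a_J$ is $[\sum_{j\in J}\ell_j,\sum_{j\in J}u_j]$. The range of $\mathbf r^a$ is an integer box containing all values of $R$. Let $P(W)$ be the set of real points $(\mathbf s,\mathbf r,\mathbf y)$ of the new box that have a real *witness* $\mathbf x\in B$, with universal part $\mathbf y$, such that

$$H\mathbf x\le\mathbf b,\quad \mathbf w\mathbf x^0\le W,\quad S(\mathbf x^a)=\mathbf s^a,\quad \|R(\mathbf x^a)-\mathbf r^a\|_\infty\le1\quad(0\le a\le k).$$

If $\mathsf{OPT}\le W$, then $\exists$ forces $P(W)$ by playing $(S(\mathbf x^a),\lfloor R(\mathbf x^a)\rfloor)$ according to an optimal strategy.

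Apply Proposition 5 with accuracy $\varepsilon'$, and bisect on $W$ as before. Either we learn that (1) is false, or we obtain some $W\le\mathsf{OPT}$ and a first move from which $\exists$ can force $P(W)_{\varepsilon'}$. This move is the first block of a point of $P(W)$.

### Step 2: Translate the strategy back.

We use the rounding of Brinkop et al. and include its short proof.

**Lemma 10** ([2, Section 2]). *Given a real $\mathbf x^a$ within its bounds and a linear cost, one can find in polynomial time an integer $\tilde{\mathbf x}^a$ within the bounds, of no larger cost, with $S(\tilde{\mathbf x}^a)=S(\mathbf x^a)$ and $\|R(\tilde{\mathbf x}^a)-R(\mathbf x^a)\|_\infty\le2m$, provided that $S(\mathbf x^a)$ is integral.*

*Proof.* Take a cheapest vertex among the points within the bounds that have the same $S$ and $R$. Suppose it has $q$ fractional coordinates. Their constraint columns are independent, and no group contains exactly one of them. Hence $q\le m+q/2$, that is, $q\le2m$. In each group, round the cheapest fractional coordinates up and the others down, keeping the group sum. ∎

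Consider a move $(\mathbf s^a,\mathbf r^a)$ of the strategy from Step 1. It is within $\varepsilon'$ of the corresponding block of a point of $P(W)$. Take block $a$ of a witness of that point. Since $\mathbf s^a$ lies in its range, we can change this block by at most $G\varepsilon'=\delta$ in $\ell_1$-norm, within the bounds, so that its group sums become exactly $\mathbf s^a$. This changes $R$ by at most $\delta$. Hence the linear system

$$S(\mathbf x^a)=\mathbf s^a,\qquad\|R(\mathbf x^a)-\mathbf r^a\|_\infty\le2$$

has a solution within the bounds. The system depends only on the current move. In the original game, $\exists$ solves it and plays the rounding $\tilde{\mathbf x}^a$ given by Lemma 10. For $a=0$ no change to the witness is needed, so we may also require $\mathbf w\mathbf x^0\le W$. Then $\mathbf w\tilde{\mathbf x}^0\le\mathsf{OPT}$.

The completed play of the new game is within $\varepsilon'$ of a point of $P(W)$, say with witness $\bar{\mathbf x}$. For every block,

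$$\|S(\tilde{\mathbf x}^a)-S(\bar{\mathbf x}^a)\|_1\le\delta,\qquad \|R(\tilde{\mathbf x}^a)-R(\bar{\mathbf x}^a)\|_\infty\le2m+2+\varepsilon'+1\le2m+4.$$

Each universal variable differs by at most $\varepsilon'\le\delta$. Therefore

$$\|H\tilde{\mathbf x}-H\bar{\mathbf x}\|_\infty\le(k+1)(2m+6)\delta=\varepsilon.$$

As $H\bar{\mathbf x}\le\mathbf b$, the play $\tilde{\mathbf x}$ satisfies the $\varepsilon$-relaxation.

**Running time.** The new game has at most $(k+1)(G+m+1)$ variables. Proposition 5 gives the stated bound. ∎

## 4 Approximation algorithms for short sentences – Proof of Theorem 3

Name the variables $x_1,\dots,x_n$ in the order of quantification, and scale the rows so that every $\Delta_i=1$. Let $\Phi_\theta$ be the formula with each $b_i$ increased by $\theta$. In this section, $\eta=\varepsilon/(4n^2)$.

### Step 1: Compute test points.

For $j=n,\dots,0$ we construct a finite set $\mathcal A_j$ of affine functions and a finite set $\mathcal F_j$ of linear functions on $\mathbb R^j$. For $\mathbf p,\mathbf p'\in\mathbb R^j$, write $\mathbf p\sim\mathbf p'$ if

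- each member of $\mathcal A_j$ has the same sign ($-$, $0$ or $+$) at $\mathbf p$ and $\mathbf p'$, and
- $\langle\varphi(\mathbf p-\mathbf p')\rangle\le j\eta$ for all $\varphi\in\mathcal F_j$.

The set $\mathcal A_n$ consists of the functions $H_i\mathbf x-b_i-\varepsilon/2$ and all functions $x_j-\ell_j$ and $x_j-u_j$. We put $\mathcal F_n=\{x_1,\dots,x_n\}$.

To pass from $j$ to $j-1$, let $\mathcal R$ be the set of affine functions $r(\mathbf p)$ obtained by solving $a(\mathbf p,x_j)=0$ for $x_j$, over all $a\in\mathcal A_j$ that depend on $x_j$. It contains the constants $\ell_j$ and $u_j$.

Let $\boldsymbol\alpha$ list the coefficients of $x_j$ in the members of $\mathcal F_j$, and put $s_0=\eta/\|\boldsymbol\alpha\|_\infty$. Cut $[0,1]^{\mathcal F_j}$ into closed cubes of side $\eta$. For each cube $C$, use a MIP to find the least real $s\in[s_0,u_j-\ell_j]$ with $s\boldsymbol\alpha\in C+\mathbb Z^{\mathcal F_j}$, if there is one. Let $D$ be the set of these numbers. Now define:

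- $\mathcal A_{j-1}$ consists of the members of $\mathcal A_j$ that do not depend on $x_j$, and all functions $r'-r-s$ with $r,r'\in\mathcal R$ and $s\in D\cup\{0\}$.
- $\mathcal F_{j-1}$ consists of the linear parts of the maps $\mathbf p\mapsto\varphi(\mathbf p,r(\mathbf p))$, for $\varphi\in\mathcal F_j$ and $r\in\mathcal R$. It still contains $x_1,\dots,x_{j-1}$.
- For $\mathbf p\in\mathbb R^{j-1}$, the set $T(\mathbf p)$ consists of the numbers $r(\mathbf p)+s$ in $[\ell_j,u_j]$, where $r,r'\in\mathcal R$ and either $s\in D\cup\{0\}$ or $s=\min\{s_0,(r'(\mathbf p)-r(\mathbf p))/2\}$.

**Claim 11.** *If $\mathbf p\sim\mathbf p'$ in $\mathbb R^{j-1}$ and $t\in[\ell_j,u_j]$ is real, then $(\mathbf p,t)\sim(\mathbf p',t')$ for some $t'\in T(\mathbf p')$.*

*Proof.* The members of $\mathcal R$ are ordered in the same way at $\mathbf p$ and at $\mathbf p'$. Choose $r\in\mathcal R$ with $r(\mathbf p)\le t$ as large as possible, and put $s=t-r(\mathbf p)$.

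If $s=0$, let $s'=0$. Otherwise choose $r'\in\mathcal R$ with $r'(\mathbf p)>t$ as small as possible, and distinguish two cases.

- If $s<s_0$, let $s'=\min\{s_0,(r'(\mathbf p')-r(\mathbf p'))/2\}$.
- If $s\ge s_0$, let $s'\in D$ be the number found for a cube that contains $s\boldsymbol\alpha$ modulo 1. Then $0<s'\le s$. So $r'-r-s'$ is positive at $\mathbf p$, and hence at $\mathbf p'$.

In all cases, $t'=r(\mathbf p')+s'$ compares with the members of $\mathcal R$ at $\mathbf p'$ exactly as $t$ does at $\mathbf p$. This gives the sign conditions.

Also, $\langle(s-s')\boldsymbol\alpha\rangle\le\eta$ in all cases. For $\varphi\in\mathcal F_j$ there is $\psi\in\mathcal F_{j-1}$ with

$$\varphi(\mathbf p,t)-\varphi(\mathbf p',t')=\psi(\mathbf p-\mathbf p')+(s-s')\alpha_\varphi.$$

The right-hand side is within $j\eta$ of an integer. ∎

### Step 2: Evaluate a finite game.

At a real position $\mathbf p'\in\mathbb R^{j-1}$, the owner of $x_j$ chooses $t'\in T(\mathbf p')$ with $\langle t'\rangle\le n\eta$. The choice $\ell_j$ is always available. The player $\exists$ wins if the final point satisfies $\Phi_{\varepsilon/2}$. We find the winner by exhaustive search.

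Either player can transfer a strategy from the integer game to this finite game. Alongside the actual play $\mathbf p'$, the player maintains a real vector $\mathbf p\sim\mathbf p'$ and an integer play $\mathbf z$ that follows the strategy, with $\|\mathbf p-\mathbf z\|_\infty\le2n\eta$.

- At the player's own move, the strategy gives $z_j$, and we set $p_j=z_j$. Claim 11 gives a move $t'$, which is legal because $x_j\in\mathcal F_j$.
- At a move $t'$ of the opponent, Claim 11 with the roles exchanged gives $p_j\in[\ell_j,u_j]$ with $\langle p_j\rangle\le2n\eta$. Let $z_j$ be the nearest integer.

At the end, $\Phi_{\varepsilon/2}$ has the same truth value at $\mathbf p$ and $\mathbf p'$. Moreover, $\|H(\mathbf p-\mathbf z)\|_\infty\le2n^2\eta=\varepsilon/2$. Since the formula uses only $\wedge$ and $\vee$,

$$\Phi_0(\mathbf z)\ \Rightarrow\ \Phi_{\varepsilon/2}(\mathbf p')\ \Rightarrow\ \Phi_\varepsilon(\mathbf z).$$

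So $\exists$ wins the finite game if the sentence is true, and $\forall$ wins it if the $\varepsilon$-relaxation is false.

**Running time.** The numbers in $D$ affect only constant terms. Hence the number of distinct linear parts in $\mathcal A_j$ and the size of $\mathcal F_j$ are bounded in terms of $m$ and $n$ alone. It follows that $D$, $\mathcal A_j$ and the game tree have size $(1/\varepsilon)^{f(m,n)}$. Each member of $D$ is $s_0$ or a value at which one coordinate of $s\boldsymbol\alpha$ is a multiple of $\eta$. So encoding lengths grow only by a factor depending on $m$ and $n$. ∎

## 5 Lower bounds – Proof of Theorem 4

### Step 1: Encode 3-colouring by one integer.

Take a graph with $\nu$ vertices and edges in total. Deciding 3-colourability is NP-hard, and under ETH it cannot be done in time $2^{o(\nu)}$.

Assign distinct primes $p_v\ge31$ of polynomial size to the vertices, and put $T=\prod_vp_v$. Let $f_1,\dots,f_\nu$ be the functions

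$$3t/p_v\quad\text{for each vertex }v,\qquad t/p_u-t/p_v-\tfrac12\quad\text{for each edge }uv.$$

Their slopes have absolute value at most 1, and $|f_i(t)|\le T/2$ on $[0,T]$.

Suppose the graph has a proper colouring with colours $c_v\in\{0,\frac13,\frac23\}$. The Chinese remainder theorem gives an integer $t\in[0,T]$ with $\langle t/p_v-c_v\rangle\le1/62$ for all $v$. Then $\langle f_i(t)\rangle\le1/6+1/31<1/5$ for all $i$.

Conversely, suppose $\langle f_i(t)\rangle\le1/4$ for all $i$. Then each $t/p_v$ is within $1/12$ of a colour modulo 1. An edge with equal colours would have $\langle f_i(t)\rangle\ge1/3$, so this colouring is proper.

In the sentences below, $t\in[0,T]$ and $z\in[-T,T]$.

### Step 2: Let the adversary select a function.

**Part (c).** Use the sentence

$$\exists t\ \forall y\in[1,\nu]\ \exists z:\quad\bigvee_i\big(y=i\ \wedge\ |z-f_i(t)|\le\tfrac15\big).$$

It is true if the graph is 3-colourable. Every row has $\Delta_i=1$, so its relaxation implies $\langle f_i(t)\rangle\le1/4$ for all $i$.

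**Part (a).** Repeat functions until their number is $2^k<2\nu$, and index them by the corners $\mathbf c$ of $[0,4T]^k$. On this box, $g_{\mathbf c}(\mathbf y)=\|\mathbf y-\mathbf c\|_1$ is affine with coefficients $\pm1$. Consider

$$\exists t\ \forall\mathbf y\in[0,4T]^k\ \exists z:\quad|z-f_{\mathbf c}(t)|\le\tfrac15+g_{\mathbf c}(\mathbf y)\ \text{ for all }\mathbf c.$$

If the graph is 3-colourable, take $t$ from Step 1. For every $\mathbf y$, at most one corner has $g_{\mathbf c}(\mathbf y)<2T$. Let $z$ be the integer nearest to $f_{\mathbf c}(t)$ for that corner, or for any corner if there is none. All constraints then hold.

Conversely, at $\mathbf y=\mathbf c$ the relaxation gives $\langle f_{\mathbf c}(t)\rangle\le1/4$. Since $2^n=2^{k+2}=O(\nu)$, part (a) follows.

**Part (b).** Use $\nu$ universal variables $y_j\in[0,U]$, where $U=8\nu T$, and put

$$\pi(\mathbf y)=\sum_jy_j\,(1,j/\nu)\in\mathbb R^2.$$

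Let $\mathbf y^i$ equal $U$ in its first $i$ coordinates and $0$ elsewhere. Define an affine function on $\mathbb R^2$ by $g_i(\mathbf q)=q_2-\frac{i+1/2}{\nu}\,q_1-\kappa_i$, with $\kappa_i$ chosen so that $g_i(\pi(\mathbf y^i))=0$. On the box,

$$g_i(\pi(\mathbf y))=\sum_j\frac{j-i-1/2}{\nu}\,(y_j-y^i_j)\ \ge\ \frac{\|\mathbf y-\mathbf y^i\|_1}{2\nu}.$$

So again, for every $\mathbf y$, at most one of these values is below $2T$.

Let $\Pi\subseteq\mathbb R^4$ be the polytope of all $(t,\mathbf q,z)\in[0,T]\times[0,\nu U]^2\times[-T,T]$ with $|z-f_i(t)|\le1/5+g_i(\mathbf q)$ for all $i$. Its vertices $\mathbf v_1,\dots,\mathbf v_r$ can be listed in polynomial time.

Let $d$ be a common denominator of the vertices. Let $M\ge\max_a\|\mathbf v_a\|_\infty$ be a positive multiple of $\nu$ times the product of all nonzero minors of the $5\times r$ matrix with columns $(d\mathbf v_a,1)$. We can choose $M$ of polynomial length. By Carathéodory's theorem and Cramer's rule, every point of $\Pi\cap\frac1\nu\mathbb Z^4$ is a convex combination of the vertices with weights in $\frac1M\mathbb Z$. Consider

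$$\exists t\ \forall\mathbf y\ \exists z\ \exists\boldsymbol\xi\in[0,M]^r:\qquad\sum_a\xi_a=M,\qquad\sum_a\xi_a\frac{\mathbf v_a}{M}=(t,\pi(\mathbf y),z).$$

These are five equations, each with largest coefficient 1. If the graph is 3-colourable, choose $t$ and $z$ as in part (a). Then $(t,\pi(\mathbf y),z)\in\Pi\cap\frac1\nu\mathbb Z^4$, so the sentence is true.

In the relaxation, the first equation still holds exactly, because both of its sides are integers. So $(t,\pi(\mathbf y),z)$ is within $\varepsilon$ of $\Pi$. The coefficients of $g_i$ have $\ell_1$-norm at most 3. At $\mathbf y=\mathbf y^i$ we therefore get $|z-f_i(t)|\le1/5+5\varepsilon=1/4$. Hence the graph is 3-colourable. ∎

## 6 Conclusion

In fixed dimension, a violation of $\varepsilon$ times the largest coefficient makes integer programming tractable under every quantifier prefix, and the first-stage cost needs no relaxation. A cost that involves later stages can be added as a constraint, but it then incurs an error of $\varepsilon$ times its largest coefficient.

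We leave two questions open. Can the dependence on $1/\varepsilon$ in Theorem 2 be made polynomial for every fixed $m$ and $k$? Do Theorems 1 and 3 have a common generalization to unions of a fixed number of polytopes with arbitrarily many facets?
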